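# A Label Release Is Worth No More Than It Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from labels that are only available through a release mechanism, such as the bag averages in Learning from Label Proportions (LLP). These releases are meant to support training while hiding individual labels. We prove a limit on this trade-off for every mechanism that sees the labels and a coarse summary of the features.

Suppose a release of $N$ labels gives a Bayesian attacker a total advantage of at most $n$ on the individual labels, measured only on the actual data distribution. Then any learner that uses the release is matched by one that knows the feature distribution and sees $O(n\log n)$ labeled examples, up to a factor $2$ in excess log loss and an additive $\mathrm{polylog}(N)/n$. When labels are noisy, $O(n)$ examples suffice. For noisy binary labels, randomized response with comparable advantage matches every such mechanism, differentially private or not. The proof turns any predictor into a simulator of the release by calibrating it against the attacker's posteriors, and shows that polylogarithmically many bits describe this calibration.

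## 1. Introduction

A supervised learner sees each training example together with its label. In Learning from Label Proportions (LLP), it sees the features, but only one label average for each *bag* of examples (Quadrianto et al., 2008). Much of the current interest in LLP comes from privacy. Conversion reporting systems in online advertising release labels in aggregate, so that models can be trained without exposing what any one person did.

The cost of random bags is now well understood. Busa-Fekete et al. (2023) introduced EasyLLP, which debiases an arbitrary loss through the soft label $k(\alpha-p)+p$. Here $k$ is the bag size, $\alpha$ the label proportion and $p$ the positive rate. Later work showed that $N$ examples in bags of size $k$ give the learning rates of $N/k$ labeled examples.

The number $N/k$ also appears on the privacy side. A proportion explains a fraction $1/k$ of the variance of each label in its bag, and these fractions add up to $N/k$. So random bags teach about as much as they leak. One could hope to do better with overlapping or curated bags, thresholded counts, sketches, or a carefully designed code. Busa-Fekete et al. (2024) compared several mechanisms experimentally, and found that differentially private ones matched or beat plain aggregation at equal attack advantage. Whether some other mechanism does substantially better was not settled.

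We show that none does, unless it has detailed access to the features. The hypothesis is weak. It concerns one label at a time, on average, and one attacker, who knows the data distribution and the features but no other label. A release can pass this audit perfectly while carrying $N/2$ bits about the labels and refuting wrong models at a linear rate (Example 3.3). Arguments based on differential privacy or on communication therefore do not apply.

**Main contributions.**

1. We turn any predictor $h$ into a simulator of any release. Its error in relative entropy is at most the attacker's total advantage times the excess log loss of $h$, plus a polylogarithmic term (Theorem 3.4).

2. We deduce that a release with total advantage $n$ is worth at most $O(n\log n)$ labeled examples, and $O(n)$ when labels are noisy (Theorem 4.1). The comparison holds for every learner, distribution by distribution, with no assumption on a model class.

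3. For noisy binary labels, we show that the mechanism can be replaced by randomized response with $\varepsilon=O(\sqrt{n/N})$ (Theorem 4.3). Thus passing an average-case audit costs essentially as much as local differential privacy.

4. We extend the EasyLLP soft labels to arbitrary mechanisms, give upper and lower bounds for VC classes (Theorem 5.1), and cover adaptively chosen releases (Theorem 6.1).

**Related work.** The guarantees of Busa-Fekete et al. (2023) were sharpened by Li et al. (2024), Busa-Fekete et al. (2025) and Applebaum et al. (2025). Chen et al. (2026) replace bags by general graphs of possible matches. The lower bounds in this literature concern a specific form of supervision and specific hard instances. Our attacker is that of Busa-Fekete et al. (2024), whose audits are related to privacy definitions with adversarial uncertainty (Bassily et al., 2013).

Lower bounds over whole families of mechanisms are known under stronger constraints. These include local privacy (Duchi et al., 2013), privacy of vertically partitioned data (McGregor et al., 2010; Auddy et al., 2026), and communication (Hadar et al., 2019). Tracing attacks show that accuracy forces leakage in particular estimation problems (Dwork et al., 2015).

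The closest result we know is by Polyanskiy and Wu (2017). They show that a channel applied *independently* to each coordinate is less informative than revealing each coordinate with probability equal to the channel's contraction coefficient. We obtain a comparison of this kind for channels with arbitrary dependence across coordinates.

Our proofs borrow several tools. The attack channel below is the extrinsic channel of coding theory (Ashikhmin et al., 2004). Calibration by minimax and fixed-point arguments, without loss of accuracy, comes from forecasting (Foster and Vohra, 1998; Foster and Hart, 2023). Calibration against restricted tests appears in Dwork et al. (2021) and Gopalan et al. (2022). The passage from information to risk builds on Haussler and Opper (1997) and Yang and Barron (1999).

## 2. Setup and Notation

Let $\mathcal X$ be a countable feature space; no bound depends on its size. Let $\mathcal Y$ be a set of $C\ge2$ labels and $\Delta$ the simplex over $\mathcal Y$. A distribution $\mathcal D=(\mu,\eta)$ consists of a feature marginal $\mu$ and conditional label probabilities $\eta:\mathcal X\to\Delta$. It is *$\gamma$-noisy* if all entries of $\eta$ are at least $\gamma$, so every distribution is $0$-noisy. For binary labels we identify a probability vector with its mass at $1$, and write $p=\mathbb E\,\eta(x)$. We let $[N]=\{1,\dots,N\}$ and measure information in nats.

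For a predictor $h:\mathcal X\to\Delta$, let $\mathcal D_h=(\mu,h)$. Its excess log loss and, for binary labels, its excess square loss are
$$\mathcal E_{\mathcal D}(h)=\mathbb E\,\mathrm{KL}(\eta(x)\,\|\,h(x)),\qquad \mathcal E^{\rm sq}_{\mathcal D}(h)=\mathbb E(\eta(x)-h(x))^2 .$$
For a learner, the same symbols denote the expected excess loss of its output. All learners may know $\mu$.

Let $(x_i,y_i)_{i\in[N]}$ be i.i.d. from $\mathcal D$. A *mechanism* $M$ consists of a context map $z:\mathcal X\to[m]$ and an arbitrary randomized map from $(z(x_i),y_i)_{i\in[N]}$ to a *release* $\omega$ in a standard Borel space. A context can be, for example, an ad campaign. Standard LLP has $m=1$. The learner observes the *view* $V=(x_1,\dots,x_N,\omega)$, whose law we denote by $P_{\mathcal D}$. Since $M$ has finitely many inputs, its output laws have densities with respect to a common measure.

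A *channel* $W$ maps a label $y$ to a random output $U$. We write $\pi W$ for the law of $U$ when $y\sim\pi$, and set
$$\kappa(W)=\sup_{\pi\in\Delta,\ f:\mathcal Y\to\mathbb R}\frac{\operatorname{Var}\mathbb E[f(y)\mid U]}{\operatorname{Var}f(y)}\in[0,1],$$
where the supremum is over choices with a positive denominator. This is the largest fraction of an attacker's squared error that observing $U$ can remove.

**Definition 2.1.** The *attack channel* $W^{\mathcal D}_{i,z}$ takes a label $y$, puts $(z,y)$ in position $i$, draws the other examples from $\mathcal D$, and outputs their features $x_{-i}$ together with the release. The *total advantage* is
$$\mathrm{adv}(M,\mathcal D)=\sum_{i=1}^N\max_{z}\kappa(W^{\mathcal D}_{i,z}),$$
with the maximum over contexts of positive probability.

Revealing the first $n$ labels has total advantage exactly $n$. We use $\kappa$ through a known inequality (Choi et al., 1994). Proofs not given in the text are in the appendix.

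**Lemma 2.2.** For all $\pi,\pi'\in\Delta$, $\ \mathrm{KL}(\pi W\|\pi'W)\le\kappa(W)\,\mathrm{KL}(\pi\|\pi')$.

For binary labels, the *multiplicative advantage* $\lambda_i$ of Busa-Fekete et al. (2024) is the change that the release causes in the attacker's log odds on $y_i$. It controls the total advantage, as do other familiar quantities.

**Proposition 2.3.** Let $C=2$ and $m=1$, and let $e^*=\mathbb E\min\{\eta(x),1-\eta(x)\}$ be the Bayes error. Then $\mathrm{adv}(M,\mathcal D)$ is at most:

- (a) $\sum_i\mathbb E\tanh^2(\lambda_i/2)\,/\min\{p,1-p\}$, for every mechanism;
- (b) $(2/e^*)\sum_i I(y_i;\omega\mid x_1,\dots,x_N)$, for every mechanism;
- (c) $N/(ke^*)$, for label proportions of disjoint bags of size $k$;
- (d) $2N\tanh^2(\varepsilon/2)$, for every $\varepsilon$-label differentially private mechanism.

The sum in (b) is the attacker's expected gain in log loss on the training labels. The gain in classification accuracy cannot play this role. It vanishes for randomized response whenever $\eta$ stays far enough from $1/2$ (Busa-Fekete et al., 2024), although learning remains possible.

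## 3. Soft Labels and Calibration

### 3.1 Learning with soft labels

A label proportion is the attacker's posterior for each label in its bag. Read this way, the EasyLLP correction applies to any release.

**Proposition 3.1.** Let $C=2$, $m=1$ and $\alpha_i=\mathbb P(y_i=1\mid\omega)$, and suppose some $\alpha_i$ is not constant. Define the *effective bag size* and the *soft labels* by
$$k=\frac{Np(1-p)}{\sum_i\operatorname{Var}\alpha_i},\qquad \tilde y_i=k(\alpha_i-p)+p .$$
Then for every bounded $g$,
$$\mathbb E\,\frac1N\sum_i\big[\tilde y_i\,g(x_i,1)+(1-\tilde y_i)\,g(x_i,0)\big]=\mathbb E\,g(x,y).$$
Moreover, $\frac1N\sum_i\mathbb E(\tilde y_i-y_i)^2=(k-1)p(1-p)$.

*Proof.* We have $\mathbb E[(\alpha_i-p)y_i]=\operatorname{Var}\alpha_i$. Averaged over $i$, both $\mathbb E\tilde y_i$ and $\mathbb E[\tilde y_iy_i]$ therefore equal $p$, and $\mathbb E\tilde y_i^2$ equals $kp(1-p)+p^2$. This gives the second claim. It also shows that
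$$Z_y=\frac1N\sum_i(\tilde y_i-y_i)\mathbf 1\{y_i=y\}$$
has mean zero for $y=0,1$. As $x_i$ is independent of $\omega$ given $y_i$, the bias in the first claim is $\sum_y\mathbb E Z_y\cdot\mathbb E[g(x,1)-g(x,0)\mid y]=0$. ∎

So an attack yields a learner. We now work towards the converse.

### 3.2 Calibrated predictors

The divergence $\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D_h})$ measures the evidence that the view provides against a predictor $h$. For $n$ labeled examples it equals $n\,\mathcal E_{\mathcal D}(h)$. If $h$ is calibrated, the total advantage takes the place of $n$.

**Proposition 3.2.** If $\mathbb E[\eta(x)\mid h(x),z(x)]=h(x)$, then
$$\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D_h})\le \mathrm{adv}(M,\mathcal D)\,\mathcal E_{\mathcal D}(h).$$
If also $C=2$ and $m=1$, then $\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D_h})\ge\frac12\mathrm{adv}(M,\mathcal D_h)\,\mathcal E^{\rm sq}_{\mathcal D}(h)$.

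The lower bound shows that the total advantage is the relevant quantity for each mechanism. Without calibration, however, the upper bound fails completely.

**Example 3.3.** Let the labels be fair coins independent of the features, and release $y_1\oplus y_2,\ y_3\oplus y_4,\dots$. The total advantage is $0$. Let $h$ take the values $1/4$ and $3/4$ equally often, so that it has the correct mean. Under $\mathcal D_h$, each released bit has conditional mean $3/8$ or $5/8$ given the features. Hence $\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D_h})=\Theta(N)$.

### 3.3 Arbitrary predictors

The next theorem is our main tool. It shows that all such extra evidence amounts to very few bits about $\mathcal D$. Throughout,
$$\Gamma=K_C\,m\ln^{2C-1}(2N),$$
where $K_C$ is a sufficiently large constant that depends only on $C$. For binary labels and $m=1$, $\Gamma=O(\log^3N)$.

**Theorem 3.4.** For every mechanism $M$, marginal $\mu$ and predictor $h$, there is a law $R_h$ on views such that, for all $\mathcal D$ with marginal $\mu$,
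$$\mathrm{KL}(P_{\mathcal D}\|R_h)\le\mathrm{adv}(M,\mathcal D)\,\mathcal E_{\mathcal D}(h)+\Gamma .$$

The simulator $R_h$ will guess a recalibration of $h$ at random. Exact recalibrations are too numerous for this, so we use a weaker notion. A *forecaster* $F$ maps each $x$ to a random vector $c$ from a fixed finite subset of the interior of $\Delta$. Let $P_F$ be the law of the view when each label is drawn from an independent forecast $c_i\sim F(x_i)$.

**Definition 3.5.** A *test* is a function $\phi(c)=\langle a,c\rangle/\langle b,c\rangle$, where $0\le a\le b$ coordinatewise and $b\ne0$. A forecaster is *$\delta$-calibrated* for $\mathcal D$ if $\mathbb E\sum_y\eta_y(x)/c_y\le3C$ and
$$\big|\mathbb E[(\eta_y(x)-c_y)\,\phi(c)\mid z(x)=z]\big|\le\delta$$
for all tests $\phi$, labels $y$ and contexts $z$ of positive probability.

A test is a posterior expectation under prior $c$ and likelihood $b$. Passing these tests is enough for every mechanism.

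**Lemma 3.6.** If $F$ is $\delta$-calibrated for $\mathcal D$, then
$$\mathrm{KL}(P_{\mathcal D}\|P_F)\le\mathrm{adv}(M,\mathcal D)\,\mathbb E\,\mathrm{KL}(\eta(x)\|c)+3C^2N^2\delta .$$

*Proof.* Draw the pairs $(x_i,c_i)$ independently, and write $\eta_i=\eta(x_i)$. For $S\subseteq[N]$, let $Q_S$ be the density of the release when the contexts are $z(x_j)$ and the labels are drawn independently, from $c_j$ for $j\in S$ and from $\eta_j$ for $j\notin S$. Forecasts have positive entries, so $Q_S>0$ implies $Q_{S'}>0$ for $S\subseteq S'$. Put $r_i=Q_{[i-1]}/Q_{[i]}$, with $0/0=0$. By convexity,
$$\mathrm{KL}(P_{\mathcal D}\|P_F)\le\mathbb E\,\mathrm{KL}(Q_\emptyset\|Q_{[N]})=\sum_i\mathbb E\int Q_\emptyset\ln r_i .$$
Applying $\ln u\le u-1$ to $u=Q_{\{i\}}r_i/Q_\emptyset$ gives
$$\int Q_\emptyset\ln r_i\le\mathrm{KL}(Q_\emptyset\|Q_{\{i\}})+\Big(\int Q_{\{i\}}r_i-1\Big).\tag{1}$$
Given $(x_i,c_i)$, the first term on the right has expectation $\mathrm{KL}(\eta_iW\|c_iW)$, where $W=W^{\mathcal D}_{i,z(x_i)}$. By Lemma 2.2, these terms contribute at most $\mathrm{adv}(M,\mathcal D)\,\mathbb E\,\mathrm{KL}(\eta(x)\|c)$ in total.

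Since $\int Q_{[i]}r_i=1$, the second term in (1) equals
$$\sum_{j<i}\int\big(Q_{[j-1]\cup\{i\}}-Q_{[j]\cup\{i\}}\big)\,r_i .\tag{2}$$
Fix $j<i$, and condition on $z(x_j)$ and on all pairs other than $(x_j,c_j)$. The difference in (2) is $\sum_y(\eta_{j,y}-c_{j,y})\,q_y$, for fixed probability densities $q_y$.

Both $Q_{[i-1]}$ and $Q_{[i]}$ are linear in $c_j$, and neither involves $\eta_j$. So for each $\omega$ we can write $r_i=\langle a,c_j\rangle/\langle b,c_j\rangle$ with fixed vectors $a,b$. Let $\sigma_i=\sum_y\eta_{i,y}/c_{i,y}$. Then $\eta_i\le\sigma_ic_i$, and hence $0\le a\le\sigma_ib$. Thus $r_i/\sigma_i$ is either zero or a test evaluated at $c_j$.

It follows that the $j$-th term of (2) has conditional expectation at most $C\delta\sigma_i$. Finally, $\mathbb E\sigma_i\le3C$, and there are fewer than $N^2$ pairs $(i,j)$. ∎

Tests are very well approximated by a space of small dimension. As a result, one short list contains a suitable forecaster for every distribution.

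**Lemma 3.7.** Let $L\ge\log_2(2C)$ be an integer, and put $\tau=2^{-L}$, $J=C(L+1)^{2C-2}$ and $q=2CJ+2$. For every predictor $h$ there is a family $\mathcal F$ of forecasters, with
$$\ln|\mathcal F|\le mq\ln(1+q^2\tau^{-4}),$$
such that for every $\mathcal D$ some $F\in\mathcal F$ is $9CLJ\tau$-calibrated and satisfies $\mathbb E\,\mathrm{KL}(\eta(x)\|c)\le\mathcal E_{\mathcal D}(h)+6C\tau$.

*Proof of Theorem 3.4.* Take the least admissible $L$ with $6CN\tau+27C^3N^2LJ\tau\le1$. Then $L=O_C(\ln 2N)$ and $\ln|\mathcal F|=O_C(mL^{2C-1})$. Let $R_h$ be the average of $P_F$ over $F\in\mathcal F$. It does not depend on $\eta$. For every $F\in\mathcal F$,
$$\mathrm{KL}(P_{\mathcal D}\|R_h)\le\mathrm{KL}(P_{\mathcal D}\|P_F)+\ln|\mathcal F|.$$
Choose $F$ by Lemma 3.7, apply Lemma 3.6, and use $\mathrm{adv}(M,\mathcal D)\le N$. ∎

## 4. Learning with Released Labels

We now compare an arbitrary learner that uses a release with event level learning, that is, learning from individually labeled examples. For $1\le n\le N$ and $\gamma\ge0$, put
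$$\Lambda=2+\ln\min\{1/\gamma,\ Cn\},\qquad s=\lceil2\Lambda n\rceil .$$

**Theorem 4.1.** For every mechanism $M$, every learner $A$ that uses its view, and every integer $t>s$, there is a learner $B$ that uses $t$ labeled examples and satisfies
$$\mathcal E_{\mathcal D}(B)\le\frac{t\,\mathcal E_{\mathcal D}(A)+2\Gamma}{t-s}$$
simultaneously for all $\gamma$-noisy $\mathcal D$ with $\mathrm{adv}(M,\mathcal D)\le n$. In particular, for $t=2s$,
$$\mathcal E_{\mathcal D}(B)\le2\,\mathcal E_{\mathcal D}(A)+\Gamma/n .$$

The number of labeled examples is $O(n)$ for constant $\gamma>0$, and $O(n\log(Cn))$ with no noise assumption. The learner $A$ can have any inductive bias and unlimited computation. The mechanism may leak arbitrarily on distributions other than $\mathcal D$.

The proof goes through an information inequality. It also transfers Fano-type lower bounds, for any loss, from labeled examples to releases.

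**Lemma 4.2.** Let $\mathcal D_\theta$ be a random distribution with finitely many values. Suppose they share one feature marginal, are $\gamma$-noisy, and satisfy $\mathrm{adv}(M,\mathcal D_\theta)\le n$. If $S_s$ consists of $s$ labeled examples from $\mathcal D_\theta$, then
$$I(\theta;V)\le I(\theta;S_s)+2\Gamma .$$

**Comparison to randomized response.** Randomized response (Warner, 1965) flips each binary label independently with probability $(1-\rho)/2$. It is locally $\varepsilon$-differentially private for $\varepsilon=\ln\frac{1+\rho}{1-\rho}$.

**Theorem 4.3.** Let $C=2$, $0<\gamma\le1/2$ and $n\ge1$, and suppose that
$$\rho^2:=\frac{4n}{\gamma(1-\gamma)N}\le\frac14 .$$
For every mechanism $M$ and every learner $A$ that uses its view, there is a learner $B$ that uses $N$ examples under randomized response with parameter $\rho$ and satisfies
$$\mathcal E^{\rm sq}_{\mathcal D}(B)\le2\,\mathcal E^{\rm sq}_{\mathcal D}(A)+\Gamma/n$$
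for all $\gamma$-noisy $\mathcal D$ with $\mathrm{adv}(M,\mathcal D)\le n$.

By Proposition 2.3(d), the replacement has total advantage $O(n/\gamma)$ on *every* distribution. For constant $\gamma$, randomized response therefore has the best trade-off between advantage and excess loss, up to constant factors and the additive term.

**Note about the additive term.** The term $\Gamma$ is optimal up to its logarithmic factors. Let $\mathcal X=[m]$ with uniform $\mu$, let $z(x)=x$, and let $\eta\in[1/4,3/4]^m$. Release the label proportion of each context. The total advantage is at most $4m$ (Appendix A.2), and the clipped proportions have excess loss $O(m/N)$. On the other hand, the minimax excess loss from $t\ge m$ labeled examples is the standard $\Theta(m/t)$. Taking $N\gg t$ shows that $\Gamma$ must be $\Omega(m)$. In particular, some limit on the mechanism's access to the features is necessary.

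## 5. ERM with Released Labels

Consider binary labels, the zero-one loss $\ell$, and a class $\mathcal H$ of VC dimension $d\ge1$. In this section, excess risk is measured against the best classifier in $\mathcal H$. The soft labels of Proposition 3.1 define the empirical risk
$$\widehat{\mathcal L}(h)=\frac1N\sum_i\big[\tilde y_i\,\ell(h(x_i),1)+(1-\tilde y_i)\,\ell(h(x_i),0)\big].$$

**Theorem 5.1.**

- (a) Let $m=1$ and let $p$ be known. Suppose $M$ acts independently on fixed disjoint blocks of at most $k_0$ labels and has effective bag size $k$. Then a minimizer of $\widehat{\mathcal L}$ over $\mathcal H$ has expected excess risk $O\big(\sqrt{(d+k_0)k/N}\big)$.
- (b) Let $M$ be any mechanism with $\mathrm{adv}(M,\mathcal D)\le n$ for all $\frac14$-noisy $\mathcal D$ with $p=1/2$. If $d\ge34\Gamma$, then every learner has expected excess risk at least $\frac1{32}\min\{1,\sqrt{d/n}\}$ on one of these distributions.

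The quantity $N/k$ is the sum of the variance fractions explained by an attacker who ignores the features. Suppose $n=O(N/k)$, as holds for bags and for randomized response. Then the two bounds match for $d\ge\max\{k_0,34\Gamma\}$, and minimizing the soft label risk is rate optimal.

## 6. Generalization to Adaptive Releases

Some methods use the current model to form bags or to tune the label noise (Ghazi et al., 2021; Javanmard et al., 2024). Consider $T$ rounds, each on a fresh batch of at most $N$ examples. In round $j$, the mechanism $M_j$ and its context map may depend on all earlier views. For example, the context can be the current model's score, quantized to $m$ levels.

**Theorem 6.1.** Fix $n_1,\dots,n_T\in[1,N]$, and define $s_j$ from $n_j$ as in Section 4. The first bound of Theorem 4.1 holds for the adaptive release with $s=\sum_js_j$ and with $T\Gamma$ in place of $\Gamma$. It applies to all $\gamma$-noisy $\mathcal D$ such that $\mathrm{adv}(M_j,\mathcal D)\le n_j$ for every $j$ and every possible choice of $M_j$.

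## 7. Conclusions

A label release supports about as much learning as the number of labels it leaks, even when that leakage is spread thinly over many people. Changing the aggregation rule cannot avoid this. A substantially better trade-off requires a mechanism with detailed access to the features, or a task whose excess loss is already as small as the additive term.

The results have limits. The learner $B$ comes from a minimax argument and need not be efficient. Theorems 4.1 and 4.3 compare excess loss over the Bayes predictor, and we do not prove a distribution-by-distribution comparison for other benchmarks. We also do not know whether the factor $\Lambda$ must grow for nearly noiseless labels, or whether the exponent in $\Gamma$ must grow with the number of classes.

## A. Proofs

### A.1 Proof of Lemma 2.2

Let $\pi_u=(1-u)\pi'+u\pi$. Taylor's formula gives
$$\mathrm{KL}(\pi W\|\pi'W)=\int_0^1(1-u)\int\frac{(\pi W-\pi'W)^2}{\pi_uW}\,du .\tag{3}$$
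For $y\sim\pi_u$ and $f=(\pi-\pi')/\pi_u$, the inner integral is $\operatorname{Var}\mathbb E[f(y)\mid U]$. In the same formula for $\mathrm{KL}(\pi\|\pi')$, it is $\operatorname{Var}f(y)$. The definition of $\kappa$ compares the two. ∎

### A.2 Proof of Proposition 2.3

For a binary channel with densities $w_0,w_1$, put $\lambda=\ln(w_1/w_0)$ and
$$\chi=\int\frac{(w_1-w_0)^2}{w_0+w_1}=\int(w_0+w_1)\tanh^2(\lambda/2).$$
At prior $\pi$, the ratio that defines $\kappa$ equals
$$\pi(1-\pi)\int\frac{(w_1-w_0)^2}{\pi w_1+(1-\pi)w_0}.$$
This is at most $\chi$, and it equals $\chi/2$ at $\pi=1/2$. Hence $\chi/2\le\kappa\le\chi$.

(a) The actual pair $(x_{-i},\omega)$ has density $pw_1+(1-p)w_0\ge\min\{p,1-p\}(w_0+w_1)$, and $\lambda_i$ is the value of $\lambda$ at this pair.

(b) Let $\iota(\pi)$ be the mutual information across the channel at prior $\pi$. Pinsker's inequality, applied to the posterior, gives $\iota(1/2)\ge\chi/4$. Since $\iota$ is concave and nonnegative, $\iota(\pi)\ge\min\{\pi,1-\pi\}\chi/2$. Thus
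$$I(y_i;\omega\mid x_1,\dots,x_N)=\mathbb E\,\iota(\eta(x))\ge e^*\chi/2 .$$

(c) Generate each other label as a fair coin with probability $2\min\{\eta(x_j),1-\eta(x_j)\}$, and as the more likely label otherwise. Tell the attacker which labels are fair coins; this can only increase $\kappa$. The channel then amounts to $y\mapsto(K,\,y+\mathrm{Bin}(K,1/2))$, where $K\sim\mathrm{Bin}(k-1,2e^*)$. At prior $1/2$, the posterior mean is the observed sum divided by $K+1$. Therefore
$$\chi=2\,\mathbb E\frac1{K+1}\le\frac1{ke^*}.$$

For the example in Section 4, the same argument has $K\sim\mathrm{Bin}(N-1,\beta)$ with $\beta\ge1/(2m)$. It gives $\kappa\le2/(N\beta)\le4m/N$.

(d) The attack channel is a mixture of $\varepsilon$-private channels, so $|\lambda|\le\varepsilon$. ∎

### A.3 Proof of Proposition 3.2

Let $X=(x_1,\dots,x_N)$ and $Y=(h(x_i),z(x_i))_{i\in[N]}$. By calibration, the labels are independent given $Y$, with laws $h(x_i)$. Hence $\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D_h})=I(X;\omega\mid Y)$. The $x_i$ are independent given $Y$, so the chain rule gives
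$$\sum_iI(x_i;\omega\mid Y)\le I(X;\omega\mid Y)\le\sum_iI(x_i;\omega\mid Y,x_{-i}).$$
The $i$-th term on the right is $\mathbb E\,\mathrm{KL}(\eta(x)W\|h(x)W)$ with $W=W^{\mathcal D}_{i,z(x)}$. Lemma 2.2 gives the upper bound.

The $i$-th term on the left is the same expression with $W=W^{\mathcal D_h}_{i,z(x)}$. For binary labels, the inner integral in (3) is at least $\chi(\pi-\pi')^2\ge\kappa(\pi-\pi')^2$. This gives the lower bound. ∎

### A.4 Proof of Lemma 3.7

It suffices to treat $m=1$. In general, we apply that case to the conditional distribution within each context, and take all ways of choosing one forecaster per context.

*Step 1: a grid.* Let $\mathcal G$ consist of the vectors in $\Delta$ whose entries are positive multiples of $\tau$. Every $\pi\in\Delta$ has a rounding $\pi^\circ\in\mathcal G$ with $\pi^\circ\ge(1-C\tau)\pi$. To obtain it, take the entries $\tau(\lfloor(1/\tau-C)\pi_y\rfloor+1)$, whose sum is at most $1$, and add the remaining mass to one entry. Since $C\tau\le1/2$,
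$$|\pi^\circ_y-\pi_y|\le C\tau,\qquad \pi_y/\pi_y^\circ\le2,\qquad\ln(\pi_y/\pi_y^\circ)\le2C\tau .\tag{4}$$

*Step 2: a small basis for the tests.* For $c\in\mathcal G$, let $y^*$ be the first index of a largest entry. Write
$$c_y/c_{y^*}=2^{-l_y}(1-u_y),\qquad l_y\in\{0,\dots,L\},\quad u_y\in[0,1/2),$$
so that $l_{y^*}=u_{y^*}=0$. The pairs $(y^*,l)$ split $\mathcal G$ into $C(L+1)^{C-1}$ cells, some possibly empty. Let $\Psi$ list the products of a cell indicator with a monomial in $(u_y)_{y\ne y^*}$ whose exponents are at most $L$. It has $J$ members, all bounded by $1$.

Tests are invariant under scaling of $c$. So on each cell, a test has the form
$$\phi=\frac{\langle a',\mathbf 1-u\rangle}{1-\langle b',u\rangle}=\langle a',\mathbf 1-u\rangle\sum_{r\ge0}\langle b',u\rangle^r,$$
where $b'\in\Delta$ and $0\le a'\le b'$. Dropping the terms with $r\ge L$ changes the value by $\phi\cdot\langle b',u\rangle^L\le\tau$. What remains is a polynomial of degree at most $L$, whose coefficients have absolute sum at most $2L$. Thus every test is within $\tau$, on all of $\mathcal G$, of a linear combination of $\Psi$ with absolute coefficient sum at most $2LJ$.

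*Step 3: one constraint at a time.* For $x\in\mathcal X$, $c\in\mathcal G$ and $y\in\mathcal Y$, let $g_x(c,y)\in\mathbb R^q$ have the coordinates
$$\pm(\mathbf 1\{y=y'\}-c_{y'})\,\psi(c)\quad(y'\in\mathcal Y,\ \psi\in\Psi),\qquad \frac1{c_y}-2C,\qquad\ln\frac{h(x)^\circ_y}{c_y}.$$
All are at most $1/\tau$ in absolute value. If $y\sim\pi$ and $c=\pi^\circ$, then by (4) each has mean at most $2C\tau$. For the last coordinate, this is because the mean is $\mathrm{KL}(\pi\|\pi^\circ)-\mathrm{KL}(\pi\|h(x)^\circ)$.

By the minimax theorem for finite games, for each $w\in[0,1]^q$ and each $x$ there is a distribution $F^0_w(x)$ on $\mathcal G$ such that
$$\mathbb E_{c\sim F^0_w(x)}\langle w,g_x(c,y)\rangle\le2C\tau\|w\|_1\quad\text{for every }y .\tag{5}$$

We now make the dependence on $w$ continuous. Put $\xi=\tau^2/q$ and $\hat w_l=\xi\lfloor w_l/\xi+U_l\rfloor$, where the $U_l$ are independent and uniform on $[0,1)$. The forecaster $F_w$ draws a fresh $\hat w$ and then draws $c\sim F^0_{\hat w}(x)$. Let $\mathcal F$ consist of the $F_w$ for which all entries of $w\in[0,1]^q$ are multiples of $\xi^2$. This family does not depend on $\mathcal D$, and $|\mathcal F|\le(1+\xi^{-2})^q$, as required.

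*Step 4: all constraints at once.* Fix $\mathcal D$. Let $G(w)=\mathbb E\,g_x(c,y)$, where $(x,y)\sim\mathcal D$ and $c\sim F_w(x)$. We have $\mathbb E\hat w=w$ and $\|\hat w-w\|_1\le\tau^2$. So (5) gives
$$\langle w,G(w)\rangle\le(2C+1)\tau\qquad\text{whenever }\|w\|_1=1 .$$
With shared variables $U_l$, the roundings of $w$ and $w'$ differ with probability at most $\|w-w'\|_1/\xi$. Hence
$$\|G(w)-G(w')\|_\infty\le\frac{2\|w-w'\|_1}{\tau\xi}.\tag{6}$$

Let $\Pi$ be the Euclidean projection onto the probability simplex in $\mathbb R^q$. By Brouwer's theorem, the map $w\mapsto\Pi(w+G(w))$ has a fixed point $w^*$ in that simplex. It satisfies $\langle w-w^*,G(w^*)\rangle\le0$ for all $w$ in the simplex. Taking $w$ to be a vertex shows that every coordinate of $G(w^*)$ is at most $(2C+1)\tau$.

Round $w^*$ down to multiples of $\xi^2$. By (6), each coordinate of $G$ changes by at most $2q\xi/\tau=2\tau$. We obtain $F\in\mathcal F$ for which every coordinate is at most $4C\tau$. The three kinds of coordinate now give the three claims:

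- By Step 2, $|\mathbb E[(\eta_y(x)-c_y)\phi(c)]|\le\tau+8CLJ\tau\le9CLJ\tau$ for every test and label.
- $\mathbb E\sum_y\eta_y(x)/c_y\le2C+4C\tau\le3C$.
- By (4), $\mathbb E\,\mathrm{KL}(\eta(x)\|c)\le\mathbb E\,\mathrm{KL}(\eta(x)\|h(x)^\circ)+4C\tau\le\mathcal E_{\mathcal D}(h)+6C\tau$. ∎

### A.5 Proof of Lemma 4.2

Let $\theta'$ be an independent copy of $\theta$, and let $H^2(\pi,\pi')=\sum_y(\sqrt{\pi_y}-\sqrt{\pi'_y})^2$. We use two known facts. First, if an observation $S$ has density $f_\theta$, then (Haussler and Opper, 1997)
$$I(\theta;S)\ge-\mathbb E_\theta\ln\mathbb E_{\theta'}\int\sqrt{f_\theta f_{\theta'}} .\tag{7}$$
Second, if all entries of $\pi'$ are at least $\beta>0$, then
$$\mathrm{KL}(\pi\|\pi')\le(2+\ln(1/\beta))\,H^2(\pi,\pi').\tag{8}$$
This follows from the scalar inequality $r\ln r-r+1\le(2+\max\{\ln r,0\})(\sqrt r-1)^2$.

Choose any predictors $h_{\theta'}$, and let $R=\mathbb E_{\theta'}R_{h_{\theta'}}$. We have $I(\theta;V)\le\mathbb E_\theta\mathrm{KL}(P_{\mathcal D_\theta}\|R)$. By convexity of log-sum-exp,
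$$\mathrm{KL}(P_{\mathcal D_\theta}\|R)\le-\ln\mathbb E_{\theta'}\exp\big(-\mathrm{KL}(P_{\mathcal D_\theta}\|R_{h_{\theta'}})\big).$$
Theorem 3.4 therefore gives
$$I(\theta;V)\le\Gamma-\mathbb E_\theta\ln\mathbb E_{\theta'}\exp\big(-n\,\mathcal E_{\mathcal D_\theta}(h_{\theta'})\big).\tag{9}$$

Take $h_{\theta'}=(1-\frac1n)\eta_{\theta'}+\frac1{nC}\mathbf 1$, whose entries are at least $\max\{\gamma,1/(nC)\}$. Write $H^2_{\theta\theta'}=\mathbb E_xH^2(\eta_\theta(x),\eta_{\theta'}(x))$. By (8) and the convexity of $H^2$,
$$n\,\mathcal E_{\mathcal D_\theta}(h_{\theta'})\le n\Lambda H^2_{\theta\theta'}+2\Lambda\le\tfrac s2H^2_{\theta\theta'}+\Gamma .$$
The last step uses $n\le N$ and the choice of $K_C$. For $S=S_s$, the integral in (7) is $(1-H^2_{\theta\theta'}/2)^s\le\exp(-sH^2_{\theta\theta'}/2)$. Comparing (7) with (9) proves the lemma. ∎

### A.6 Proof of Theorem 4.1

We first show that it suffices to argue for one prior at a time.

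**Lemma A.1.** Let $\mathcal P$ be a family of distributions with a common marginal, and let $u_{\mathcal D}$, for $\mathcal D\in\mathcal P$, be finite targets. Consider learners whose data take countably many values, under either excess loss. Suppose that for every finitely supported prior on $\mathcal P$, some learner has average excess loss at most the average target. Then one learner has excess loss at most $u_{\mathcal D}$ for every $\mathcal D\in\mathcal P$.

*Proof.* Deterministic learners form a product of simplices, which is compact and convex. Each excess loss is convex and lower semicontinuous on it. By compactness we may assume that $\mathcal P$ is finite.

Let $\mathcal K\subseteq[0,\infty)^{\mathcal P}$ be the set of vectors that dominate the loss vector of some learner. It is nonempty, closed, convex and upward closed. If $u\notin\mathcal K$, there is $\nu\ge0$ with $\inf_{v\in\mathcal K}\langle\nu,v\rangle>\langle\nu,u\rangle$. The strict inequality survives adding a small positive constant to each entry of $\nu$. After normalization, $\nu$ is a prior of full support. The learner provided for this prior has a finite loss vector, which lies in $\mathcal K$ and violates the inequality. ∎

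As $B$ knows $\mu$, we treat each marginal separately. Distributions with $\mathcal E_{\mathcal D}(A)=\infty$ can be ignored. Fix a prior as in Lemma 4.2, and let $S_t$ be a labeled sample that is independent of $V$ given $\theta$.

Let $e_j$ be the average excess log loss of the posterior mean of $\eta_\theta$ given $j$ labeled examples. Then $e_j$ is nonincreasing, and $e_j=I(\theta;S_{j+1})-I(\theta;S_j)$. Hence
$$(t-s)\,e_t\le I(\theta;S_t)-I(\theta;S_s)\le I(\theta;S_t\mid V)+I(\theta;V)-I(\theta;S_s).\tag{10}$$

By convexity we may take $A$ to be deterministic. Using $(\mathcal D_{A(V)})^{\otimes t}$ as a reference law for $S_t$ gives
$$I(\theta;S_t\mid V)\le t\,\mathbb E_\theta\,\mathcal E_{\mathcal D_\theta}(A).$$
Lemma 4.2 bounds the remaining difference in (10) by $2\Gamma$. Lemma A.1 completes the proof. ∎

### A.7 Proof of Theorem 4.3

Randomized response changes a label probability $a$ to $a^\rho=\frac12+\rho(a-\frac12)$. Taylor's formula gives, for $a,b\in[0,1]$,
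$$2\rho^2(a-b)^2\le\mathrm{KL}(a^\rho\|b^\rho)\le\frac{2\rho^2}{1-\rho^2}(a-b)^2 .\tag{11}$$
For $a,b\in[\gamma,1-\gamma]$, it also gives $\mathrm{KL}(a\|b)\le(a-b)^2/(2\gamma(1-\gamma))$. Moreover, $H^2(a^\rho,b^\rho)\ge\rho^2(a-b)^2$.

Let $S_j$ now denote $j$ examples under randomized response, and set $s=\lceil N/4\rceil$. The hypothesis implies $N\ge64$, so $s\le N/3$. Fix a prior as in Lemma 4.2, and take $h_{\theta'}=\eta_{\theta'}$ in (9). By the choice of $\rho$,
$$n\,\mathcal E_{\mathcal D_\theta}(\eta_{\theta'})\le\frac{N\rho^2}8\,\mathbb E_x(\eta_\theta-\eta_{\theta'})^2\le\frac s2\,\mathbb E_xH^2(\eta^\rho_\theta,\eta^\rho_{\theta'}).$$
Thus (7) and (9) give $I(\theta;V)\le I(\theta;S_s)+\Gamma$.

Apply (10) with $t=N$ to the randomized labels, with the reference predictor $A(V)^\rho$. If $B$ is the posterior mean of $\eta_\theta$ given $S_N$, then $B^\rho$ is the posterior mean of $\eta_\theta^\rho$. By (11),
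$$2\rho^2(N-s)\,\mathbb E_\theta\mathcal E^{\rm sq}_{\mathcal D_\theta}(B)\le\frac{2\rho^2N}{1-\rho^2}\,\mathbb E_\theta\mathcal E^{\rm sq}_{\mathcal D_\theta}(A)+\Gamma .$$
Now use $N-s\ge2N/3$, $\rho^2\le1/4$ and $\rho^2N\ge16n$, and apply Lemma A.1. ∎

### A.8 Proof of Theorem 5.1

(a) Let $f_h(x)=\ell(h(x),1)-\ell(h(x),0)$ and $\bar f_{h,y}=\mathbb E[f_h(x)\mid y]$. With $Z_y$ as in Proposition 3.1,
$$\widehat{\mathcal L}(h)=\frac1N\sum_i\ell(h(x_i),y_i)+\frac1N\sum_i(\tilde y_i-y_i)\big(f_h(x_i)-\bar f_{h,y_i}\big)+\sum_y\bar f_{h,y}Z_y .$$

For fixed points, fixed weights $w_i$ and independent random signs $\epsilon_i$, the entropy bound for VC classes and Dudley's integral give (van der Vaart and Wellner, 1996)
$$\mathbb E\sup_h\Big|\sum_i\epsilon_iw_if_h(x_i)\Big|=O\big(\sqrt d\,\|w\|_2\big).$$
By symmetrization, the first term of $\widehat{\mathcal L}$ therefore has expected uniform deviation $O(\sqrt{d/N})$ from the risk.

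Given the labels and the release, the $x_i$ are independent, and the summands of the second term are centered. Symmetrization and Proposition 3.1 bound its expected supremum in absolute value by $O(\sqrt{dk/N})$.

Finally, each $Z_y$ has mean zero and is a sum over independent blocks. Hence
$$\mathbb EZ_y^2\le\frac{k_0}{N^2}\sum_i\mathbb E(\tilde y_i-y_i)^2\le\frac{k_0k}N .$$
Since $k\ge1$ and $|\bar f_{h,y}|\le1$, the expected uniform deviation of $\widehat{\mathcal L}$ is $O(\sqrt{(d+k_0)k/N})$. The claim follows.

(b) Let $d'=\lfloor d/2\rfloor\ge16\Gamma$, and let $\mu$ be uniform on $d'$ disjoint pairs of points from a shattered set. Put $\beta=\frac18\min\{1,\sqrt{d'/n}\}$. For $\theta$ uniform on $\{\pm1\}^{d'}$, let $\eta_\theta$ take the values $\frac12+\beta\theta_j$ and $\frac12-\beta\theta_j$ on the two points of pair $j$. These distributions are $\frac14$-noisy and have $p=1/2$.

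Theorem 3.4 with $h\equiv1/2$ gives
$$\sum_jI(\theta_j;V)\le I(\theta;V)\le4n\beta^2+\Gamma\le d'/8 .$$
Any guess of $\theta_j$ errs with probability at least $\frac12-\sqrt{I(\theta_j;V)/2}$. The average of these bounds over $j$ is at least $1/4$. A prediction at either point of pair $j$ is such a guess, and a wrong one costs $2\beta$ in conditional risk. So the expected excess risk is at least $\beta/2\ge\frac1{32}\min\{1,\sqrt{d/n}\}$. ∎

### A.9 Proof of Theorem 6.1

Fix a finitely supported prior on admissible distributions with a common marginal. Let $V_j$ be the view in round $j$, and let $S^{(j)}$ be a fresh labeled sample of size $s_j$.

Condition on $V_1,\dots,V_{j-1}$ and $S^{(j+1)},\dots,S^{(T)}$. This fixes $M_j$, so Lemma 4.2 applies to the posterior law of $\theta$. By the chain rule,
$$I(\theta;V_1,\dots,V_j,S^{(j+1)},\dots,S^{(T)})\le I(\theta;V_1,\dots,V_{j-1},S^{(j)},\dots,S^{(T)})+2\Gamma .$$
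Summing over $j$ gives $I(\theta;V_1,\dots,V_T)\le I(\theta;S_s)+2T\Gamma$. The argument of Appendix A.6 now applies with this inequality in place of Lemma 4.2. ∎
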